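# Upside-Down Reinforcement Learning Can Unlearn a Perfect Policy in One Update: A Tight Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Episodic Upside-Down Reinforcement Learning (eUDRL) trains a policy to imitate its own trajectory segments, each relabeled with its length and the goal it reached. Štrupl et al. [10] showed that this can lower the success probability in a stochastic environment. Here we determine by how much. At horizon $N$, one exact update can turn a policy that always succeeds into one that succeeds with probability $\exp(-\Theta(N^{1/3}\log^{4/3}N))$. The example commands only one goal and one horizon, so the entire loss comes from relabeling the horizon. We prove a matching guarantee that holds for every transition kernel and does not depend on the numbers of states and actions. Finally, we show that a stretched-exponential loss can be permanent, and that it can occur from every initial policy with full support.

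**Keywords:** upside-down reinforcement learning, hindsight relabeling, policy improvement, stochastic environments

## 1 Introduction

Upside-Down RL [8, 9] and goal-conditioned supervised learning [5] learn to obey commands of the form "be at goal $g$ after $h$ steps". Štrupl et al. [10] proved that the episodic algorithm, eUDRL, can miss the optimum in stochastic environments. In their horizon-one example, an update lowers the success probability of the optimal policy from $0.6$ to $0.52$. The cause is averaging over goals. They remark that averaging over horizons may produce further errors, but do not analyze them.

Related failures appear in [4, 6]. The guarantees in [1, 12] require nearly deterministic transitions. For instance, the one-update bound of [1] is vacuous once the noise per step exceeds $N^{-2}$. When a single outcome is pursued and no horizon is relabeled, imitating successes never lowers performance [4, 7], and its convergence is studied in [2, 11]. A different effect of long relabeling horizons, on generalization, is examined in [13].

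We find the largest loss that one update can inflict on a perfect policy, up to a constant factor in the exponent. To our knowledge, neither the guarantee nor the matching example was known. As in [10], environments are finite, policies are tabular, and updates use exact probabilities.

## 2 Background: Command Extension and the eUDRL Update

We use the command extension (CE) of [10]. A finite MDP has kernel $p(s'\mid s,a)$ and a goal map $\rho:\mathcal S\to\mathcal G$, with $K=|\mathcal G|$. An extended state $x=(s,h,g)$ adds a remaining horizon $h$ and a goal $g$.

An episode starts from $(S_0,H_0,G_0)\sim\bar\mu$, where $1\le H_0\le N$, and lasts $H_0$ steps. The extended kernel $\bar p$ moves $s$ according to $p$, lowers $h$ by one and keeps $g$. For a policy $\pi(a\mid x)$, the value $V^\pi(s,h,g)$ is the probability of being in $\rho^{-1}(g)$ after exactly $h$ steps. The success probability is
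$$J(\pi)=\sum_x\bar\mu(x)V^\pi(x),$$
and $J^*$ is its maximum over policies.

**The update.** The segment distribution of [10] gives action $a$ at $x=(s,h,g)$ a weight proportional to
$$F(x,a)=\sum_{t\ge0}\mathbb P_\pi\big(t+h\le H_0,\ S_t=s,\ A_t=a,\ \rho(S_{t+h})=g\big).\tag{2.1}$$
With $F(x)=\sum_aF(x,a)$, the next policy is
$$\pi^+(a\mid x)=F(x,a)/F(x).$$
Where $F(x)=0$ it may be chosen arbitrarily, and our results hold for every such choice. The iterates of eUDRL are $\pi_{n+1}=\pi_n^+$.

**Single-command CEs.** We call a CE *single-command* if $\mathcal G=\{0,1\}$ and $(H_0,G_0)=(N,1)$ always. We then call $\rho^{-1}(1)$ the goal states and omit $g=1$ from the notation.

Suppose that in such a CE we kept only the term $t=N-h$ of (2.1). The update would be $\pi^+\propto\pi Q^\pi$, where $Q^\pi$ is the action value. This is a policy improvement step [7, 11]. Any loss in a single-command CE is therefore due to horizon relabeling.

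## 3 eUDRL Rewrite in Terms of Prefixes

We group segments by their end time. For an episode and a time $T\in\{1,\dots,H_0\}$, define the *relabeled prefix*
$$(x_0,A_0,x_1,\dots,x_T),\qquad x_t=(S_t,h_t,\rho(S_T)),\quad h_t=T-t.$$
Let $\nu$ be the measure that gives each pair (episode, $T$) the probability of the episode under $\pi$. Its total mass is at most $N$, and $F(x,a)$ is the $\nu$-mass of prefixes that take action $a$ at $x$.

Every prefix reaches its goal, so prefixes overrepresent lucky transitions. The next lemma limits this luck: bets that are fair under $\pi^+$ can win only a logarithmic amount per prefix, on average.

**Lemma 1.** *Let $B$ be a set of extended states with $h\ge1$, and let $X$ be the $\nu$-mass of prefixes that visit $B$. Suppose that $w(x,y)>0$ satisfies*
$$\sum_{a,y}\pi^+(a\mid x)\,\bar p(y\mid x,a)\,w(x,y)\le1\qquad(x\in B).$$
*Then, reading the right side as $0$ when $X=0$,*
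$$\int\sum_{t:\,x_t\in B}\ln w(x_t,x_{t+1})\,d\nu\ \le\ X\ln\frac{NK}{X}.$$

The proof, in Appendix A, is a standard change of measure.

## 4 An eUDRL Guarantee in Stochastic Environments

The new policy joins pieces of different prefixes, so it may need the luck of many of them at once. We first explain informally why this effect is limited.

Let $\phi=-\ln V^{\pi^+}$. Every prefix ends at $\phi=0$. Suppose a prefix descends from $\phi=2D$ to $\phi=D$ in $n$ steps. Lemma 1 charges it about $D^2/n$ for descending quickly and about $nD/N$ for lingering where $\phi$ is large. Whatever $n$ is, the total is at least of order $D^{3/2}/\sqrt N$.

The budget per prefix is logarithmic. Hence, once $D$ is somewhat larger than $N^{1/3}$, only a fraction of the prefixes that reach one level of $\phi$ can reach a level $2D$ higher. After logarithmically many levels, almost none remain.

**Theorem 1.** *In any CE, let $J(\pi)>0$ and put $L=\ln\big(4NK/J(\pi)\big)$. Then*
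$$J(\pi^+)\ \ge\ \exp\!\big(-57\max\{N^{1/3}L^{4/3},\,L^2\}\big).$$

The proof is in Appendix B. It does not use the Markov property of $\pi$. It therefore also covers history-dependent data collection and replay mixtures, with $J(\pi)$ the success rate of the data.

## 5 Demonstration

Write $\Phi=N^{1/3}\ln^{4/3}N$.

**Theorem 2.** *There is a constant $c>0$ such that, for all sufficiently large $N$, each of the following occurs in some single-command CE with $O(N)$ states and three actions:*

*(a) $J(\pi_0)=1$ and $J(\pi_1)\le e^{-c\Phi}$.*

*(b) $J(\pi_0)\ge1-N^{-1/12}$ and $J(\pi_n)\le e^{-c\Phi}$ for every $n\ge1$.*

Theorems 1 and 2(a) together determine the worst case.

**Corollary.** *The infimum of $J(\pi^+)$ over single-command CEs of horizon $N$ and policies with $J(\pi)=1$ is*
$$\exp\!\big(-\Theta(N^{1/3}\ln^{4/3}N)\big).$$
*For any fixed $b>0$, the same holds over all CEs with maximum horizon $N$ and $K\le N^b$, and all policies with $J(\pi)\ge N^{-b}$.*

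In the constructions, a *path* is a chain of fresh non-goal states in which actions have no effect. The *sink* is an absorbing non-goal state.

**The corridor.** Set
$$W=\lceil(N\ln N)^{2/3}\rceil,\qquad \ell=\Big\lfloor\frac{\ln N}{12}\Big\rfloor,\qquad \lambda=N^{-1/(24W)},\qquad M=\lfloor N/4\rfloor.$$
The environment has cells $0,\dots,2W$, a hall, a lobby and a finish. Episodes start in cell $0$. The actions are IN, OUT and RISK.

- In cell $i$, IN leads to cell $\min\{i+1,2W\}$.
- In cell $i\ge1$, OUT leads to cell $i-1$. RISK does the same with probability $1/2$, and otherwise the agent *falls* into the lobby.
- In cell $0$, OUT enters the hall, a one-way chain of $M$ goal states leading to the lobby. RISK takes a path that reaches the finish exactly $M-W$ steps later.
- The finish is a goal state and leads to the sink. There are no further goal states.
- In the lobby, IN and OUT wait. RISK takes a path that reaches cell $W$ exactly $M$ steps later.

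The policy $\pi_0$ makes two trips. On the first, it walks in to a random depth $Y\in\{\ell,\dots,2W\}$, where $\mathbb P(Y\ge y)=\lambda^{y-\ell}$ on this range. It then plays RISK $\ell$ times and, unless it falls, continues with OUT into the hall. Either way it reaches the lobby, which it leaves at time $N-2M$. On the second trip, it plays OUT from cell $W$ to cell $0$ and then plays RISK. It is at the finish at time $N$ with certainty.

For most horizons up to $M$, every step of a first trip without a fall is relabeled as a success, whichever way the step points. On its second trip, the new policy therefore performs an almost unbiased random walk and occasionally plays RISK.

Escaping from the corridor has probability $\exp(-\Omega(W^2/N))$. Staying in it without falling has probability $\exp(-\Omega(N\ln^2N/W))$. Our choice of $W$ balances the two, much as in the classical trapping problem for random walks [3]. Appendix C gives the proof and the modification for part (b).

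**The bridge.** The corridor uses a specially chosen initial policy. Our second example removes that choice, at the cost of the logarithmic factor and a polynomially small optimum. By Theorem 1, its exponent $1/3$ is the largest possible for the first update of an optimal policy.

**Theorem 3.** *For all sufficiently large $N$, there is a single-command CE with $O(N)$ states, two actions and $J^*\ge1/(4N^2)$, in which every state-action pair has a successor of probability at least $1-N^{-2/3}$, such that*
$$J(\pi_n)\le\exp(-N^{1/3}/9)$$
*for all $n\ge1$ if $\pi_0$ is any optimal policy, and for all $n\ge2$ if $\pi_0$ is any policy with full support.*

Here the deadline forces most episodes to cross a slippery bridge, half of them in each direction. eUDRL learns both crossings in one update. Their relabeled segments then make an agent that starts in the middle wander until it falls. Appendix D gives the details.

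## 6 Conclusion

The non-monotonicity found in [10] can be strengthened to a fall from certain success to $\exp(-\Theta(N^{1/3}\log^{4/3}N))$ in one update, and no further when the number of goals is polynomial. Horizon relabeling alone attains this rate. Commanding a single goal therefore does not make eUDRL safe, and further iterations need not repair the loss.

The examples are asymptotic, and we have not optimized their constants. The guarantee concerns one update. We leave open how much more can be lost over many updates.

## Appendix A: Luck in Relabeled Prefixes

*Proof of Lemma 1.* We may assume $X>0$. Put $\bar w(x,a)=\sum_y\bar p(y\mid x,a)w(x,y)$. For $x\in B$, Jensen's inequality gives
$$\sum_aF(x,a)\ln\bar w(x,a)\le F(x)\ln\sum_a\pi^+(a\mid x)\bar w(x,a)\le0.$$
It therefore suffices to prove the bound with $w(x_t,x_{t+1})/\bar w(x_t,A_t)$ in place of $w(x_t,x_{t+1})$.

Fix $T\in\{1,\dots,N\}$ and $g\in\mathcal G$. On $\{H_0\ge T\}$, put $y_t=(S_t,T-t,g)$ and
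$$Z_{T,g}=\prod_{t<T:\ y_t\in B}\frac{w(y_t,y_{t+1})}{\bar w(y_t,A_t)}.$$
Otherwise put $Z_{T,g}=0$. Each factor has conditional mean one given the history through $A_t$, so $\mathbb EZ_{T,g}\le1$.

Let $E_{T,g}$ be the event that $H_0\ge T$, $\rho(S_T)=g$ and some $y_t$ lies in $B$. Then $\sum_{T,g}\mathbb P(E_{T,g})=X$. The integral we must bound is the left side below, and Jensen's inequality gives
$$\sum_{T,g}\mathbb E\big[\ln Z_{T,g};\,E_{T,g}\big]\le X\ln\frac{\sum_{T,g}\mathbb E[Z_{T,g};\,E_{T,g}]}{X}\le X\ln\frac{NK}{X}.\qquad\blacksquare$$

## Appendix B: The Guarantee in Stochastic Environments

*Proof of Theorem 1.* The argument is a level-set iteration in the style of De Giorgi. Write $J=J(\pi)$ and $u=V^{\pi^+}$. Along a prefix of positive mass, $u(x_T)=1$ and every step has positive probability under $\pi^+$. Hence $u>0$ along it.

Note that $L>1$, and set
$$\alpha=\min\{1,L^{2/3}N^{-1/3}\},\qquad D=\frac{12L}{\alpha},\qquad\theta=\frac{\alpha^3}{6L},\qquad\omega(h)=(1-\theta)^{h-1}.$$
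Then $\theta D/2=\alpha^2$, $\theta\le1/6$ and $\theta N\le L/6$. In particular, $\omega(N)\ge e^{-2\theta N}\ge e^{-L/3}$.

For $r\ge0$, define
$$X(r)=\int\max\{\omega(h_t):t<T,\ u(x_t)<e^{-r}\}\,d\nu,$$
where the maximum of the empty set is $0$. This function is nonincreasing, and $X(0)\le N$.

**Step 1: the budget above level $r$.** Fix $r\ge0$ and put $v=\min\{u,e^{-r}\}$. Along a prefix, let
$$\psi_t=-\ln v(x_t)-r\ge0,\qquad\Delta_t=\psi_t-\psi_{t+1}.$$
Note that $\psi_T=0$. For $k\ge1$, let
$$B_k=\{x=(s,h,g):1\le h\le k,\ 0<u(x)<e^{-r}\},$$
and let $X_k$ be the mass of prefixes that visit $B_k$.

For $x\in B_k$, the Bellman equation gives
$$\sum_{a,y}\pi^+(a\mid x)\bar p(y\mid x,a)v(y)\le u(x)=v(x).$$
So Lemma 1 applies to $B_k$ and $w(x,y)=\tfrac12\big(1+v(y)/v(x)\big)$. Its summands are
$$\ln\frac{1+e^{\Delta_t}}2=\frac{\Delta_t}2+\ln\cosh\frac{\Delta_t}2.$$

If $1\le h_t\le k$ but $x_t\notin B_k$, then $\psi_t=0$, so $\Delta_t\le0$ and this expression is nonpositive. We may thus include these times in the sum as well. The terms $\Delta_t$ then telescope to $\psi_{T-k}$ if $k\le T$, and to $\psi_0\ge0$ otherwise. Therefore
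$$\int\Big[\frac12\sum_{t:\,h_t=k}\psi_t+\sum_{t:\,1\le h_t\le k}\ln\cosh\frac{\Delta_t}2\Big]d\nu\le X_k\ln\frac{NK}{X_k}.$$

Average this over all $k\ge1$ with the probability weights $\theta\omega(k)$. Since $\sum_{k\ge h}\theta\omega(k)=\omega(h)$, the average of $X_k$ is $X(r)$. Concavity of $z\mapsto z\ln(NK/z)$ gives
$$\int\sum_{t<T}\omega(h_t)\Big[\frac{\theta\psi_t}2+\ln\cosh\frac{\Delta_t}2\Big]d\nu\le X(r)\ln\frac{NK}{X(r)}.\tag{B.1}$$

**Step 2: the cost of descending.** For every real $z$,
$$\ln\cosh z\ge\alpha z-\alpha^2.\tag{B.2}$$
Indeed, the supremum of $\alpha z-\ln\cosh z$ is $\frac{1+\alpha}2\ln(1+\alpha)+\frac{1-\alpha}2\ln(1-\alpha)$. This is at most $\alpha^2$ because $\ln(1+y)\le y$.

Consider a prefix that contributes to $X(r+2D)$. Let $t_0$ be its last time with $\psi_t>2D$, so that it contributes $\omega(h_{t_0})$. Let $t_1$ be the first later time with $\psi_t\le D$.

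For $t_0\le t<t_1$, we have $\omega(h_t)\ge\omega(h_{t_0})$ and $\theta\psi_t/2\ge\alpha^2$. By (B.2), the bracket in (B.1) is at least $\alpha\Delta_t/2$ at these times, and these $\Delta_t$ sum to more than $D$. All brackets are nonnegative, so the integrand is at least $\omega(h_{t_0})\alpha D/2=6L\,\omega(h_{t_0})$. Thus
$$6L\,X(r+2D)\le X(r)\ln\frac{NK}{X(r)}.\tag{B.3}$$

**Step 3: iteration.** Put $X_*=\omega(N)J/2$, so that $\ln(NK/X_*)\le4L/3$. Whenever $X(r)\ge X_*$, (B.3) gives
$$X(r+2D)\le\tfrac29X(r)\le X(r)/e.$$
If $X(2Dj)\ge X_*$ for an integer $j\ge0$, monotonicity lets us apply this $j$ times. We get $X_*\le Ne^{-j}$, and so $j\le4L/3$. Consequently $X(R)<X_*$ for
$$R=2D\big(\lfloor4L/3\rfloor+1\big)\le56L^2/\alpha.$$

Prefixes with $u(x_0)<e^{-R}$ therefore have mass at most $X(R)/\omega(N)<J/2$. Successful episodes, taken with $T=H_0$, supply prefixes of total mass $J$ for which $x_0=(S_0,H_0,G_0)$. It follows that $\bar\mu\{u\ge e^{-R}\}\ge J/2$, and
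$$J(\pi^+)\ge\tfrac J2e^{-R}\ge e^{-L-R}\ge e^{-57L^2/\alpha}.$$
Finally, $L^2/\alpha=\max\{N^{1/3}L^{4/3},L^2\}$. $\blacksquare$

## Appendix C: Notes on the Corridor

From now on, $N$ is sufficiently large. Both examples use the following estimate.

**Lemma 2.** *A walk takes steps $\pm1$ and may fall at each step, after which it stops. Suppose that whenever it has made fewer than $m$ steps, has not fallen, and has stayed at distance less than $d$ from its start, its next step has*

- *conditional mean at most $d/(2m)$ in absolute value, and*
- *conditional probability at least $\kappa$ of ending in a fall.*

*Then it falls within $m$ steps and without reaching distance $d$, except with probability at most $2e^{-d^2/(8m)}+e^{-\kappa m}$.*

*Proof.* Stop the walk when it falls, reaches distance $d$ or completes $m$ steps. The conditional means sum to at most $d/2$ in absolute value. Reaching distance $d$ thus requires the martingale part to reach absolute value $d/2$. Its increments lie in intervals of length $2$, so the Azuma–Hoeffding inequality gives the first term. Completing $m$ steps without falling or reaching distance $d$ has probability at most $(1-\kappa)^m$. $\blacksquare$

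*Proof of Theorem 2(a).* We first check that $\pi_0$ depends only on the state and the horizon. In cell $i$ at time $t=N-h\le4W$, it acts as follows.

- If $t=i$, it plays IN with probability $1$ for $i<\ell$, $\lambda$ for $\ell\le i<2W$, and $0$ for $i=2W$. Otherwise it plays RISK.
- If $0<t-i<2\ell$, it plays RISK.
- If $t-i\ge2\ell$, it plays OUT.

This produces the first trip, because $t-i=2(Y-i)$ on the way out. With probability $2^{-\ell}$, independently of $Y$, the agent does not fall and occupies the hall at times $2Y+1,\dots,2Y+M$. In every case it is in the lobby by time $M+4W+1<N-2M$. The second trip begins at time $N-M>4W$, so the horizon distinguishes the two trips. Thus $J(\pi_0)=1$.

**Long horizons.** Under $\pi_0$, goal states occur only up to time $M+4W<2M$ and, with certainty, at time $N$. For $h\ge2M$, (2.1) therefore reduces to
$$F(s,h,a)=\mathbb P_{\pi_0}(S_{N-h}=s,\ A_{N-h}=a).$$
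So $\pi_1$ reproduces $\pi_0$ through the action at time $N-2M$, and it arrives at cell $W$ with horizon $M$. Any later fall means failure, because returning from the lobby takes $M$ steps.

**Short horizons.** Let $\ell\le i\le2W-\ell$ and $4W<h\le M$. A segment of length $h$ that starts in cell $i$ on the first trip ends at a time in $[2Y+1,2Y+M]$. It ends in a goal state exactly when that trip has no fall.

A trip without a fall plays IN at $i$ if $Y>i$, RISK at $i$ if $i\le Y<i+\ell$, and OUT at $i$ if $Y\ge i+\ell$. With $\sigma_i=2^{-\ell}\lambda^{i-\ell}$, the first trip thus contributes
$$\sigma_i\lambda,\qquad\sigma_i(1-\lambda^\ell),\qquad\sigma_i\lambda^\ell\tag{C.1}$$
to the weights of IN, RISK and OUT. Here $\sigma_i\le1$ and $\sigma_i\lambda\ge2^{-\ell}\lambda^{2W}\ge N^{-1/6}$.

The second trip adds $1$ to the weight of OUT on the *line* $h-i=M-W$, and nothing elsewhere. Off the line, the three action probabilities of $\pi_1$ are therefore
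$$\frac{\lambda}{1+\lambda},\qquad\frac{1-\lambda^\ell}{1+\lambda},\qquad\frac{\lambda^\ell}{1+\lambda}.\tag{C.2}$$

**Leaving the line.** The agent begins its second trip on the line, where IN has probability at least $N^{-1/6}/3\ge N^{-1/4}/3$. It plays IN or falls within $\lfloor W/4\rfloor$ steps, except with probability at most
$$\exp\big(-\lfloor W/4\rfloor N^{-1/4}/3\big)\le e^{-\Phi}.$$
Playing IN lowers $h-i$, and no move between cells raises it. Unless it has fallen, the agent is then off the line for good, within $W/4$ of cell $W$, and has $h\ge M-W/4$.

**The random walk.** Apply Lemma 2 from this point with $d=W/2$ and $m=\lfloor N/8\rfloor$, counting IN as $+1$ and the other actions as $-1$. All cells and horizons involved lie in the range of (C.2). For part (b), we allow an additional error of $N^{-2}$ in each action probability.

The mean step has absolute value at most
$$1-\lambda+2N^{-2}=O\big((\ln N)/W\big)=o(d/m).$$
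The probability of falling is at least $\kappa=(1-\lambda^\ell)/8=\Theta\big((\ln^2N)/W\big)$. Finally,
$$\frac{d^2}{8m}\ge\frac{W^2}{4N}\ge\frac\Phi4,\qquad\kappa m=\Theta\Big(\frac{N\ln^2N}{W}\Big)=\Theta(\Phi).$$
So there is an absolute constant $c_1>0$ such that, except with probability at most $e^{-c_1\Phi}$, the agent falls on its second trip before reaching cell $0$. Hence $J(\pi_1)\le e^{-c_1\Phi}$. $\blacksquare$

*Proof of Theorem 2(b).* We place the two trips in separate episodes. With probability $\eta=N^{-1/12}$, an episode is *early* and starts in cell $0$. Otherwise it is *late* and starts on a path that reaches cell $W$ at time $N-M$. RISK in the lobby now leads in one step to the finish with probability $\varepsilon=e^{-N}$, and otherwise to the sink.

The policy $\pi_0$ is as before, except that it waits in the lobby until $h=1$. Late episodes succeed, so $J(\pi_0)\ge1-\eta$.

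**Early episodes never change.** Suppose that under $\pi_n$ they make the first trip, wait in the lobby and play RISK at $h=1$. They visit cells only with $h\ge N-4W$. A segment of such a length that starts in a cell starts by time $4W$, so it belongs to an early episode. It ends in a goal state only if it ends at time $N$, and then with probability $\varepsilon$ regardless of the trip. So $\pi_{n+1}$ keeps the same first trip.

In the lobby, RISK can lead to a goal state only after exactly one step, which the waiting actions cannot do. Early episodes give positive weight to each horizon at which they visit the lobby. Hence $\pi_{n+1}$ also waits until $h=1$ and then plays RISK. By induction, early episodes contribute $\eta$ times (C.1) at every iteration.

**Late episodes keep failing.** Let $b_n$ be the probability that a late episode under $\pi_n$ ever visits a goal state. After a fall, this has probability at most $\varepsilon$. Since $\eta\sigma_i\lambda\ge N^{-1/4}$, the argument for part (a) gives $b_1\le e^{-c_1\Phi}+\varepsilon\le N^{-4}$.

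Suppose that $b_n\le N^{-4}$. Late episodes then add at most $Nb_n\le N^{-3}$ to any $F(i,h)$. In the range of (C.1), early episodes contribute at least $N^{-1/4}$. So $\pi_{n+1}$ is within $N^{-2}$ of (C.2) throughout that range, including the line.

The random walk estimate, started at $(W,M)$, gives $b_{n+1}\le e^{-c_1\Phi}+\varepsilon\le N^{-4}$. Thus $J(\pi_n)\le e^{-c_1\Phi}+2\varepsilon$ for all $n\ge1$, and $c=c_1/2$ serves for both parts. $\blacksquare$

## Appendix D: Notes on the Bridge

*Proof of Theorem 3.* Now let $W=\lceil N^{2/3}\rceil$, $\delta=1/W$ and $\varepsilon=e^{-N}$. The bridge has posts $1,\dots,2W-1$, and the actions are LEFT and RIGHT. A move to the neighboring position takes two time steps, through an intermediate state. With probability $\delta$, the agent falls into the sink instead.

Positions $0$ and $2W$ are the first states of a left and a right hall. Each hall is a one-way chain with indices $0,\dots,N$, followed by the sink. Hall states with index divisible by $4$ are goal states.

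Choose $j_R\equiv1$ and $j_L\equiv2\pmod4$ in $\{N-4W-1,\dots,N-4W+2\}$. Index $j_R$ of the right hall and index $j_L$ of the left hall each consist of two states. One is a goal state, entered with probability $\varepsilon$, and the other is not. There are no further goal states.

Initial paths, possibly empty, deliver the agent to the bridge as follows.

| Episode | Probability | Post | Remaining horizon |
|---|---|---|---|
| rightward | $(1-N^{-2})/2$ | $1$ | $4W-2+j_R$ |
| leftward | $(1-N^{-2})/2$ | $2W-1$ | $4W-2+j_L$ |
| middle | $N^{-2}$ | $W$ | $h_*=2W+4\lfloor N/8\rfloor$ |

From post $i$, the number of moves on any route to either hall has the parity of $i$. An agent at $(i,h)$ that is in a hall $h$ steps later is thus at an index congruent to $h-2i$ modulo $4$. In particular, a middle episode succeeds by walking straight to either hall without falling, so
$$J^*\ge N^{-2}(1-\delta)^W\ge1/(4N^2).$$

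**The crossings are forced.** A rightward episode that crosses directly visits the extended states $(i,h)$ with $h=2(2W-i)+j_R$. There $h-2i\equiv1\pmod4$, so the only attainable goal state is at index $j_R$ of the right hall. Being there after exactly $h$ steps requires every move to be RIGHT.

At these extended states, LEFT therefore has weight zero under every policy. RIGHT has positive weight whenever the direct crossing has positive probability. The leftward case is symmetric.

By induction, both kinds of episode always choose the direct crossing under $\pi_n$ for all $n\ge1$ if $\pi_0$ has full support, and for all $n\ge0$ if $\pi_0$ is optimal. Under any policy, they succeed with probability at most $\varepsilon$.

**Middle episodes wander.** Fix such an $n$, and take $(i,h)$ with $h\equiv2i\pmod4$ and $4W\le h\le h_*$. A crossing without a fall visits post $i$ once, at a time $t\le4W$. Then $t+h\le N$, and at time $t+h$ it is in a hall at an index divisible by $4$. The two kinds of crossing thus give LEFT and RIGHT the same weight,
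$$\tfrac12(1-N^{-2})(1-\delta)^{2W-1}\ge1/40.$$
Middle episodes add at most $N\cdot N^{-2}$ in total. The mean move of $\pi_{n+1}$ at $(i,h)$ is therefore at most $20/N$ in absolute value.

While on the bridge, a middle episode makes its first $m=\lfloor N/8\rfloor$ moves at such extended states. Lemma 2, with $d=W$ and $\kappa=\delta$, bounds its probability of ever reaching a hall. Hence
$$J(\pi_{n+1})\le\varepsilon+2e^{-W^2/(8m)}+e^{-m/W}\le\exp(-N^{1/3}/9),$$
because $W^2/(8m)\ge N^{1/3}$ and $m/W=(1-o(1))N^{1/3}/8$. $\blacksquare$
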